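\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\Sb}{\bar{\mathscr{S}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\hx}{\hat{\xi}^{(i)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exactness and Sharp Gap Bounds for Moment Relaxations of\\ Data-Driven Wasserstein Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
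Zhang and Zhong introduced fixed-order moment relaxations for polynomial $p$-Wasserstein distributionally robust optimization and bounded their gap by $O(r)$, where $r$ is the Wasserstein radius.
We prove a finer bound, for every even $p$ and for both single-stage and two-stage problems.
For $p=2$, it shows that the single-stage relaxation of lowest order is \emph{exact} for all radii below a threshold independent of the sample size.
This holds for nonconcave costs whose mean-square slope at the samples is bounded away from zero, on supports that are SOS-convex or are compact and satisfy a constraint qualification.
For $N$ samples from a bounded, compactly supported density, neither convexity nor a constraint qualification is needed: unless the cost is flat, the gap is $O(r^2+r\log N/N)$ with high probability, uniformly over the decisions.
Examples show that the rates in $r$ are attained at every relaxation order.
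\end{abstract}

\section{Introduction}

Data-driven $p$-Wasserstein distributionally robust optimization ($p$-WDRO) hedges a decision $x\in X\subseteq\R^{n_1}$ against all distributions on $\Xi\subseteq\R^{n_0}$ within $p$-Wasserstein distance $r$ of the empirical measure $\hat\nu$ of samples $\hat\xi^{(1)},\dots,\hat\xi^{(N)}\in\Xi$.
By duality \cite{GK}, the problem is to minimize $f(x)+v_p(x;r^p)$ over $X$, where
\begin{equation}\label{eq:v}
v_p(x;r^p)=\inf_{\lambda\ge0}\Big\{\lambda r^p+\frac1N\sum_{i=1}^N\varphi^{(i)}(\lambda)\Big\},\qquad
\varphi^{(i)}(\lambda)=\sup_{\xi\in\Xi}\big[F(x,\xi)-\lambda\|\xi-\hx\|^p\big].
\end{equation}
The inner problems are nonconcave in general.
For two-stage linear costs, \eqref{eq:v} is NP-hard to evaluate, even for small radii \cite{HK,Xie}.

Zhang and Zhong \cite{ZZ} replace each inner problem by a moment relaxation of fixed order $k$, which is a semidefinite program of polynomial size.
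Their main theorems \cite[Theorems 1.2 and 1.3]{ZZ} bound the resulting gap by $O(r)$.
They obtain $O(r^2)$ for a single polynomial cost on a support with SOS-convex constraints \cite[Theorem 3.10]{ZZ}, and exactness for separable problems and for quadratic problems with one constraint.
Dizon, Huang, Chuong, Li and Jeyakumar \cite{DHCLJ} study a related hierarchy for $p=2$.
They prove convergence as $k\to\infty$, and finite convergence under convexity assumptions.

The $O(r)$ bound comes from comparing both the true and the relaxed value with the empirical mean cost.
But the whole effect of robustness on the cost is itself of order $r$ \cite{BDOW}, so this bound does not show that the relaxation captures any of that effect.
Here we compare the two values with each other.

\subsection{Outline of the moment relaxations}

Throughout, $p\ge2$ is even and $\|\cdot\|$ is the Euclidean norm; a norm $(\xi^\T H\xi)^{1/2}$ reduces to this one by a linear change of variables.
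The support $\Xi=\{\xi:h(\xi)\ge0\}$ is defined by a tuple $h$ of nonzero polynomials and has nonempty interior.
We write $\Q[h]_{2k}$ for the truncated quadratic module of $h$ and $\Sb[h]_{2k}$ for its normalized pseudo-moment sequences (see Section~\ref{sec:prelim}).

\begin{assumption}\label{as:data}
The set $X$ is bounded, and the weights $\omega_i=1+\|\hx\|$ satisfy $\frac1N\sum_i\omega_i^p\le\B$.
\end{assumption}

\noindent\textbf{Single-stage $p$-WDRO.}
Here $F=\max_{t\in[T]}F_t$ for polynomials $F_t(x,\xi)$.
We write $F_{t,x}=F_t(x,\cdot)$, and $\deg F_x$ for the largest degree in $\xi$ of the $F_t$.
The relaxation replaces $\varphi^{(i)}$ by
\[
\varphi_k^{(i)}(\lambda)=\max_{t\in[T]}\ \sup_{y\in\Sb[h]_{2k}}\ip{F_{t,x}-\lambda\|\xi-\hx\|^p}{y}.
\]

\begin{assumption}\label{as:one}
We have $2k\ge\max\{\deg F_x,\deg h,p\}$, and either
\begin{enumerate}
\item[(i)] $\deg F_x\le p$; or
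\item[(ii)] $R-\|\xi\|^2\in\Q[h]_{2k_1+2}$ for some $R>0$ and $k_1\ge0$, and $\deg F_x\le2k-2k_1$.
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite[Theorem 1.2]{ZZ} with one correction.
That theorem allows $\deg F_x\le2k-2k_1+p$ in (ii), and Example~\ref{ex:degree} shows that the gap can then be infinite.

\medskip
\noindent\textbf{Two-stage $p$-WDRO.}
Let $A\in\R^{n_2\times m_2}$, let $B,b,c,d$ be polynomial in $\xi$, and put $\beta(\xi)=B(\xi)x+b(\xi)$.
The cost is the value of the dual recourse problem
\begin{equation}\label{eq:rec}
F(x,\xi)=\max_{u\in\R^{n_2}}\big\{G_x(\xi,u):=\beta(\xi)^\T u+d(\xi)\ :\ g(\xi,u):=c(\xi)-A^\T u\ge0\big\},
\end{equation}
and the relaxation uses
\[
\varphi_k^{(i)}(\lambda)=\sup_{y\in\Sb[g,h]_{2k}}\ip{G_x-\lambda\|\xi-\hx\|^p}{y}.
\]
Let $\deg\beta=\max\{\deg B,\deg b\}$ and $e=\max\{1,\deg\beta,\deg c\}$.

\begin{assumption}\label{as:two}
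Problem \eqref{eq:rec} is feasible for each $\xi\in\Xi$, and $R_0-\|u\|^2\in\Q[g,h]_{2k_0}$ for some $R_0>0$ and $k_0\ge1$.
We have $k\ge k_0+\lceil e/2\rceil$ and $2k\ge\max\{\deg d,\deg h,p\}$, and either
\begin{enumerate}
\item[(i)] $\max\{\deg\beta+\deg c,\deg d\}\le p$; or
\item[(ii)] $R-\|\xi\|^2\in\Q[h]_{2k_1+2}$ for some $R>0$ and $k_1\ge0$, and $\max\{e,\deg d\}\le2k-2k_1$.
\end{enumerate}
\end{assumption}

One may append $R_0-\|u\|^2\ge0$ as a redundant constraint, and then $k_0=1$.
Our order exceeds the requirement $k\ge k_0$ of \cite{ZZ} by $\lceil e/2\rceil$, which is one for affine or quadratic data.
Example~\ref{ex:order} shows that an increase is necessary.
Condition (i) is not comparable with its counterpart in \cite{ZZ}, but both admit $p=2$ for affine data.

In either setting, $v_{p,k}(x;r^p)$ denotes \eqref{eq:v} with $\varphi_k^{(i)}$ in place of $\varphi^{(i)}$.
The \emph{relaxation gap} is
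\[
\Delta(x,r)=v_{p,k}(x;r^p)-v_p(x;r^p)\ge0 .
\]
If $x^*$ solves the $p$-WDRO problem and $\bar x$ solves its relaxation, then
\[
f(\bar x)+v_p(\bar x;r^p)\le f(x^*)+v_{p,k}(x^*;r^p)=f(x^*)+v_p(x^*;r^p)+\Delta(x^*,r).
\]
So every upper bound on $\Delta$ also bounds the suboptimality of $\bar x$.

\subsection{Overview of main results}

\begin{question}
At a fixed order $k$, what is the true size of $\Delta(x,r)$, and when is it zero?
\end{question}

The answer involves two numbers attached to each sample.
Put $\Psi(z)=\|z\|^2+\|z\|^p$.
Call $w$ a \emph{normal} at $\zeta\in\Xi$ if it is the gradient at $\zeta$ of a polynomial that has a local maximum over $\Xi$ at $\zeta$.
Call a set $J$ of $n_2$ column indices an \emph{optimal basis} at $\xi$ if $A_J$ is invertible, $A_J^{-1}\beta(\xi)\ge0$, and $g(\xi,A_J^{-\T}c_J(\xi))\ge0$.

\begin{definition}\label{def:reg}
Let $a\in\Xi$, $\omega=1+\|a\|$ and $0<\delta\le1$.
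The point $a$ is \emph{$\delta$-regular} if the following hold.
\begin{enumerate}
\item[(R1)] For each $\zeta\in\Xi$ with $\|\zeta-a\|<\delta\omega$ and each normal $w$ at $\zeta$,
\[
\delta^{-1}\|w\|\,\Psi(z)-w^\T z\in\Q[h]_{2k},\qquad\text{where }z=(\xi-\zeta)/\omega .
\]
\item[(R2)] (Two-stage problems only.) One basis is optimal at all $\xi\in\R^{n_0}$ with $\|\xi-a\|<\delta\omega$.
\end{enumerate}
By convention, every point is $0$-regular.
\end{definition}

Condition (R1) is automatic when the ball of radius $\delta\omega$ about $a$ lies in $\Xi$, since all the normals then vanish.
Proposition~\ref{prop:reg} verifies it up to the boundary for large classes of supports.
Nothing is required at the kinks of $\max_tF_t$.

The \emph{slope} at the $i$-th sample and the \emph{mean-square slope} are
\[
s_i=\inf_{0<t\le1}\ \max_{\xi\in\Xi,\ \|\xi-\hx\|\le t\omega_i}\frac{F(x,\xi)-F(x,\hx)}{t\,\omega_i^p},
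\qquad S=\frac1N\sum_{i=1}^N\omega_i^ps_i^2 .
\]
For instance, $s_i>0$ at an interior sample where $F(x,\cdot)$ has a nonzero gradient.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:data} hold, together with Assumption~\ref{as:one} or~\ref{as:two}.
There are constants $M\ge1$ and $\kappa\in(0,1)$, independent of $x$, $N$ and the samples, with the following property.
Let $x\in X$, let each $\hx$ be $\delta_i$-regular with $\delta_i\in[0,1]$, and put
\[
C_0=8M^2(\B+2),\qquad \rho_i=\kappa\delta_i\Big(\frac{s_i}{5M}\Big)^{2p-4}.
\]
Then for all $r,\rho\in(0,1]$,
\begin{equation}\label{eq:main}
\Delta(x,r)\le 2M\,\frac{r^p}{\rho^{p-1}}\,\mathbf 1\{S\rho\le C_0r\}
+\frac{2M\rho}{N}\sum_{i:\ \rho_i<\rho}\omega_i^p\min\Big\{1,\Big(\frac{\rho}{\kappa\delta_i}\Big)^{\frac p{p-2}}\Big\}.
\end{equation}
For $p=2$ we read $\rho_i=\kappa\delta_i$.
The minimum is read as $1$ if $p=2$ or $\delta_i=0$.
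\end{theorem}

The constant $\kappa$ depends only on $p$.
For fixed $p$ and $k$, the constant $M$ is polynomial in the dimensions, in a bound on the coefficients of the cost data over $X$, in $R$ and $R_0$, and in $\max_J\|A_J^{-1}\|$.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, for $0<r\le1$:
\begin{enumerate}
\item[(a)] $\Delta(x,r)\le2M(1+\B)\,r$;
\item[(b)] $\Delta(x,r)\le2M(1+\B)\,r^2/(\kappa\delta)$ if $\delta:=\min_i\delta_i>0$;
\item[(c)] $\Delta(x,r)=0$ if $r<S\min_i\rho_i/C_0$.
\end{enumerate}
\end{corollary}

Part (a) is the bound of \cite{ZZ}.
For single-stage problems, Proposition~\ref{prop:reg} gives a $\delta>0$ valid for \emph{all} points of $\Xi$ if the constraints are SOS-convex.
It does the same if $\Xi$ is compact, possibly nonconvex, and satisfies the Mangasarian--Fromovitz constraint qualification (MFCQ).
On such supports, (b) gives the rate $O(r^2)$ for every maximum of polynomials, and (c) gives
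\begin{equation}\label{eq:exact}
v_{2,k}(x;r^2)=v_2(x;r^2)\qquad\text{for all }0<r<\min\{1,\kappa\delta S/C_0\}.
\end{equation}
This threshold depends on the data only through $S$ and $\B$.
If the bounding ball is one of the constraints, then $k_1=0$, and $k$ can be the lowest order at which the relaxation is defined.

For random samples no regularity needs to be assumed.
Call the cost \emph{nonflat} for a measure $\nu$ if, for every $x\in X$, the gradient $\nabla_\xi F(x,\xi)$ exists and is nonzero on a set of positive $\nu$-measure.

\begin{theorem}\label{thm:random}
Let Assumption~\ref{as:one} or~\ref{as:two} hold and let $X$ be compact.
Let the samples be iid from a measure $\nu$ on $\Xi$ with bounded support and bounded density, and let the cost be nonflat.
There is a constant $C$, depending only on the problem, $k$ and $\nu$, such that for all $N\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
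\[
\sup_{x\in X}\Delta(x,r)\le C\,r\Big(r+\frac{\log(2N/\eta)}{N}\Big)\qquad\text{for all }r\in(0,1].
\]
Without nonflatness, the same holds with $r^{p/(p+1)}$ in place of $r$ on the right.
\end{theorem}

For the common choice $r\asymp N^{-1/2}$, the gap bound thus improves from $O(N^{-1/2})$ to $O(N^{-1})$.

Several ingredients have precedents.
Sinha, Namkoong and Duchi \cite{SND} use a large multiplier $\lambda$ to make smooth inner problems concave, and Blanchet, Murthy and Zhang \cite{BMZ} bound the optimal multiplier from below for small radii.
Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT} prove local exactness of semidefinite relaxations, in particular for nearest-point problems.
Cartis and Zhu \cite{CZ} show that an unconstrained polynomial with nonzero linear term becomes SOS-exact after adding a large multiple of a higher even power of the norm.
Their method is to absorb Taylor terms into the Bregman remainder of that power, and we use it too; Lemma~\ref{lem:bregman} is a variant of their estimate.
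Counting samples near nonsmooth points is familiar from variation regularization \cite{GCK}, and a basis stability condition like (R2) appears in \cite[Section 4.2]{ZZ}.
Our contribution is the bound \eqref{eq:main}, which handles constraints, recourse and degenerate samples uniformly at an explicit order, together with matching lower bounds.

Section~\ref{sec:1} proves Theorem~\ref{thm:main} for single-stage problems and shows that the rates are sharp.
Section~\ref{sec:2} treats two-stage problems, and Section~\ref{sec:random} proves Theorem~\ref{thm:random}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quadratic modules and pseudo-moments}

The cone $\Q[h]_{2k}$ consists of the polynomials $\sigma_0+\sum_j\sigma_jh_j$ in which each $\sigma_j$ is a sum of squares (SOS) and each term has degree at most $2k$.
The set $\Sb[h]_{2k}$ consists of the linear functionals $q\mapsto\ip qy$ on polynomials of degree at most $2k$ that are nonnegative on $\Q[h]_{2k}$ and satisfy $\ip1y=1$.
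It contains the evaluations at points of $\Xi$.
The same definitions apply to the tuple $(g,h)$.

We write $q\preceq q'$ if $q'-q$ lies in $\Q[h]_{2k}$, or in $\Q[g,h]_{2k}$ for two-stage problems.
We write $|q|_1$ for the $\ell_1$-norm of the coefficients of a polynomial $q$ in $z$.
Until Section~\ref{sec:random}, $C$ denotes constants with the same dependence as $M$.
Set $D=p$ in case (i) of either assumption, and $D=\max\{p,2k-2k_1\}$ in case (ii).

Let $a\in\Xi$, $\omega=1+\|a\|$ and $\|\zeta-a\|\le\omega$.
If $q$ has degree $m$ and coefficients bounded by $C$, then
\begin{equation}\label{eq:coef}
|q(\zeta+\omega z)|_1\le C\omega^m .
\end{equation}
In case (ii) we have $\omega\le1+\sqrt R$, so powers of $\omega$ can be absorbed into $C$.

A univariate polynomial that is nonnegative on $[0,\infty)$ has the form $\sigma_0(t)+t\sigma_1(t)$ with $\sigma_0,\sigma_1$ SOS and with no increase in degree.
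It therefore becomes SOS on substituting $t=\|z\|^2$.
Applied to $t+t^{p/2}-t^j$, this shows that $\Psi-\|z\|^{2j}$ is SOS for $1\le j\le p/2$.
Applied to $t^{p/2}$ minus its tangent line at $\ip{\|z\|^2}y$, it gives the first of the bounds
\begin{equation}\label{eq:jensen}
\ip{\|z\|^2}y\le\theta^2,\qquad|\ip{z_l}y|\le\theta,\qquad\ip\Psi y\le\theta+2\theta^p,
\qquad\text{where }\theta=\ip{\|z\|^p}y^{1/p}.
\end{equation}
The second follows by the Cauchy--Schwarz inequality, and the third from $\theta^2\le\theta+\theta^p$.

\subsection{Two sum-of-squares estimates}

\begin{lemma}\label{lem:dom}
Let $\zeta\in\Xi$, $\omega\ge1$ and $z=(\xi-\zeta)/\omega$.
Let $m\le D$ be even, and let $q\in\R[z]$ have degree at most $m$ and no constant or linear term.
Then $q=\sigma_+-\sigma_-$ for SOS polynomials $\sigma_\pm$ of degree at most $m$ such that
$C|q|_1\Psi-\sigma_+-\sigma_-\in\Q[h]_{2k}$.
In particular, $\pm q\preceq C|q|_1\Psi$.
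\end{lemma}

\begin{proof}
By linearity, we may take $q=\pm z^{\alpha}z^{\alpha'}$ with $1\le|\alpha|,|\alpha'|\le m/2$.
Take $\sigma_\pm$ to be $(z^\alpha\pm z^{\alpha'})^2/4$, in the appropriate order.
Then $\sigma_++\sigma_-=(z^{2\alpha}+z^{2\alpha'})/2$.
Since $\|z\|^{2|\alpha|}-z^{2\alpha}$ is SOS, it suffices to show $C\Psi-\|z\|^{2j}\in\Q[h]_{2k}$ for $1\le j\le D/2$.

For $j\le p/2$ this was shown above.
Otherwise we are in case (ii), and $j\le k-k_1$.
Then
\[
4R-\|z\|^2=2(R-\|\xi\|^2)+2(R-\|\zeta\|^2)+\|\xi+\zeta\|^2+(\omega^2-1)\|z\|^2\in\Q[h]_{2k_1+2}.
\]
Multiplying by $\|z\|^{2l-2}$ for $l=2,\dots,j$ and chaining the results gives $(4R)^{j-1}\|z\|^2-\|z\|^{2j}\in\Q[h]_{2k}$.
\end{proof}

\begin{lemma}[cf.\ {\cite[Theorem 3.1]{CZ}}]\label{lem:bregman}
There is $c_p\in(0,\frac12]$, depending only on $p$, such that for each $\zeta\in\R^{n_0}$ the polynomial
\[
\|\zeta+z\|^p-\|\zeta\|^p-p\|\zeta\|^{p-2}\zeta^\T z-c_p\big(\|\zeta\|^{p-2}\|z\|^2+\|z\|^p\big)
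\]
is SOS in $z$.
\end{lemma}

\begin{proof}
For $p=2$ take $c_2=\frac12$, with $\|\zeta\|^0=1$.
Let $p=2m+2$ with $m\ge1$.
The second derivative of $t\mapsto\|\zeta+tz\|^p$ is $p\|\zeta+tz\|^{2m}\|z\|^2$ plus an SOS polynomial.
By Taylor's formula and the closedness of the SOS cone, the first three terms above add up to
\[
p\|z\|^2\int_0^1(1-t)\|\zeta+tz\|^{2m}\,dt
\]
plus an SOS polynomial.
Expand $(\zeta+tz)^{\otimes m}=\sum_{j=0}^mt^jV_j(z)$, so that $V_0=\zeta^{\otimes m}$ and $V_m=z^{\otimes m}$.
The integral equals $\sum_{i,j}H_{ij}V_i^\T V_j$, where $H_{ij}=\int_0^1(1-t)t^{i+j}\,dt$.
The matrix $H$ is positive definite; let $c_p\le H_{00}=\frac12$ be its least eigenvalue.
Then the integral minus $c_p(\|V_0\|^2+\|V_m\|^2)$ is SOS, which proves the claim.
\end{proof}

\section{Moment Relaxations for Single-Stage Wasserstein DRO}\label{sec:1}

\subsection{Proof of the gap bound}

We arrange the proof so that it also applies to two-stage problems.
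Fix $x\in X$.
A \emph{piece} is a pair $(G,P)$.
For single-stage problems the pieces are $(F_{t,x},F_{t,x})$ with $t\in[T]$.
For two-stage problems the only piece is $(G_x,F(x,\cdot))$.
In both cases $F(x,\cdot)$ is the maximum of the functions $P$, and $P(\xi)$ is the value of $G$ at a feasible point lying over $\xi$.

We need each $P$ to be continuous on $\Xi$, and we need the following two estimates for all $a\in\Xi$, with $\omega=1+\|a\|$.
They define the constant $M\ge1$.
\begin{enumerate}
\item[(E1)] For every feasible $y$, with $z=(\xi-a)/\omega$ and $\theta=\ip{\|z\|^p}y^{1/p}$,
\[
\ip Gy\le P(a)+M\omega^p(\theta+\theta^p).
\]
\item[(E2)] If $a$ is $\delta$-regular with $\delta>0$, then $P$ agrees with a polynomial $\tilde P$ on $\{\xi\in\Xi:\|\xi-a\|<\delta\omega\}$.
For $\zeta\in\Xi$ with $\|\zeta-a\|\le\delta\omega/2$, the vector $\gamma=\omega\nabla\tilde P(\zeta)$ satisfies $\|\gamma\|\le M\omega^p$ and
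\[
G\preceq P(\zeta)+\gamma^\T z+M\omega^p\delta^{-1}\Psi(z),\qquad z=(\xi-\zeta)/\omega.
\]
\end{enumerate}

These hold under Assumption~\ref{as:one}.
Indeed, by \eqref{eq:coef}, the polynomial $F_{t,x}(\zeta+\omega z)$ has coefficient norm at most $C\omega^p$, and its degree is at most $D$.
Lemma~\ref{lem:dom} bounds its terms of degree two and higher by $C\omega^p\Psi$.
This gives (E2) with $\tilde P=P$.
Taking $\zeta=a$ and using \eqref{eq:jensen} gives (E1).

Put $\kappa=c_p/(p+1)\le\frac16$ and $\lambda_\rho=2M\rho^{1-p}$.

\begin{proposition}\label{prop:sample}
Suppose that (E1) and (E2) hold.
For each $i$ and each $\rho\in(0,1]$,
\begin{equation}\label{eq:sandwich}
F(x,\hx)+\frac{\omega_i^ps_i^2\rho}{8M}\le\varphi^{(i)}(\lambda_\rho)\le\varphi_k^{(i)}(\lambda_\rho)\le F(x,\hx)+M\omega_i^p\rho .
\end{equation}
Moreover, $\varphi_k^{(i)}(\lambda_\rho)=\varphi^{(i)}(\lambda_\rho)$ if $\rho\le\rho_i$, and in all cases
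\begin{equation}\label{eq:one}
\varphi_k^{(i)}(\lambda_\rho)-\varphi^{(i)}(\lambda_\rho)\le2M\omega_i^p\rho\,\min\Big\{1,\Big(\frac\rho{\kappa\delta_i}\Big)^{\frac p{p-2}}\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Drop the index $i$ and write $\lambda=\lambda_\rho$.
Substitute $\hat\xi+\omega\xi$ for $\xi$, subtract $F(x,\hat\xi)$ from the costs, and divide them by $\omega^p$.
The penalty becomes $\lambda\|\xi\|^p$, and (E1), (E2), (R1) and the definition of $s$ take their form with $a=0$ and $\omega=1$.
Also $P(0)\le0$ for every piece.

\emph{Step 1: localization.}
By (E1) and $\rho\le1$, every feasible $y$, with $\theta=\ip{\|\xi\|^p}y^{1/p}$, satisfies
\begin{equation}\label{eq:loc}
\ip{G-\lambda\|\xi\|^p}y\le P(0)+M\theta\big(1-(\theta/\rho)^{p-1}\big)\le M\rho .
\end{equation}
This is the upper bound in \eqref{eq:sandwich}.
Apply the first inequality of \eqref{eq:loc} to point evaluations.
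It shows that $P-\lambda\|\xi\|^p$ attains its maximum $\varphi_P$ over $\Xi$ at a point $\zeta$ with $\|\zeta\|\le\rho$, and that $\varphi_P\le M\|\zeta\|$.

Next, (E1) gives $s\le2M$.
If $s>0$, put $t=\rho s/(4M)\le\rho$.
Some $\xi\in\Xi$ with $\|\xi\|\le t$ has cost at least $st$, while $\lambda t^p\le2Mt^2/\rho=st/2$.
So $\varphi(\lambda)\ge st/2=s^2\rho/(8M)$, and this is trivial if $s=0$.
This proves \eqref{eq:sandwich}.

If $\rho>\kappa\delta$, then $\rho>\rho_i$ and \eqref{eq:one} follows from \eqref{eq:sandwich}.
From now on let $\rho\le\kappa\delta$.

\emph{Step 2: a certificate at the maximizer.}
Fix a piece, take $\zeta$ as above, and put $z=\xi-\zeta$.
Since $\|\zeta\|\le\delta/2$, estimate (E2) applies at $\zeta$, and $\tilde P-\lambda\|\xi\|^p$ has a local maximum over $\Xi$ there.
Hence
\[
w=\gamma-\lambda p\|\zeta\|^{p-2}\zeta
\]
is a normal at $\zeta$, and $\|w\|\le M+\lambda p\rho^{p-1}=(2p+1)M$.
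Combine (E2), Lemma~\ref{lem:bregman} and (R1).
With $K=(2p+2)M$, so that $\lambda c_p=K\kappa\rho^{1-p}$, we get
\begin{equation}\label{eq:cert}
G-\lambda\|\xi\|^p\preceq\varphi_P+\frac K\delta\Psi(z)-K\kappa\rho^{1-p}\big(\|\zeta\|^{p-2}\|z\|^2+\|z\|^p\big).
\end{equation}
If $p=2$, the right side is $\varphi_P-K(\kappa/\rho-1/\delta)\Psi\preceq\varphi_P$.
Every piece is then relaxed exactly, and the proof is complete.

\emph{Step 3: the case $p\ge4$.}
Put $\tau=\rho\,(\rho/(\kappa\delta))^{1/(p-2)}$.
Then $\tau\le\rho\le\frac16$ and $\kappa\rho^{1-p}=\tau^{2-p}/\delta$.
For feasible $y$, now with $\theta=\ip{\|z\|^p}y^{1/p}$, inequality \eqref{eq:cert} and $\tau^{2-p}\ge2$ give
\[
\ip{G-\lambda\|\xi\|^p}y-\varphi_P\le\frac K\delta\Big[\Big(1-\frac{\|\zeta\|^{p-2}}{\tau^{p-2}}\Big)\ip{\|z\|^2}y-\frac{\theta^p}{2\tau^{p-2}}\Big].
\]
If $\|\zeta\|\ge\tau$, the bracket is nonpositive and the piece is relaxed exactly.
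In any case, by \eqref{eq:jensen} the bracket is at most $\theta^2-\theta^p/(2\tau^{p-2})$.
This is positive only if $\theta^2<2\tau^2$, so it is at most $2\tau^2$.
Since $K\kappa\le M$, the relaxed value of the piece exceeds $\varphi_P$ by at most
\[
\frac{2K\tau^2}\delta=2K\kappa\rho\Big(\frac\rho{\kappa\delta}\Big)^{\frac p{p-2}}\le2M\rho\Big(\frac\rho{\kappa\delta}\Big)^{\frac p{p-2}}.
\]
This proves \eqref{eq:one}.

Finally let $\rho\le\rho_i$, so that $\tau\le\rho s^2/(25M^2)$.
A piece that is not relaxed exactly has $\|\zeta\|<\tau$, and hence $\varphi_P\le M\tau$.
As $\tau\le\kappa\delta$, its relaxed value is at most
\[
M\tau+\frac{2K\tau^2}{\delta}\le3M\tau\le\frac{s^2\rho}{8M}\le\varphi(\lambda).
\]
Thus no piece has a relaxed value above $\varphi(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given (E1) and (E2)]
Let $W(\lambda)$ and $W_k(\lambda)$ be the functions of $\lambda$ whose infima are $v_p$ and $v_{p,k}$.
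Let $v_0=\frac1N\sum_iF(x,\hx)$, and let $\mathcal E(\rho)$ be the second term on the right of \eqref{eq:main}.
This term is nondecreasing in $\rho$, and each $\lambda\ge\lambda_\rho$ equals $\lambda_{\rho'}$ for some $\rho'\le\rho$.
So Proposition~\ref{prop:sample} gives
\begin{equation}\label{eq:large}
v_{p,k}\le W_k(\lambda)\le W(\lambda)+\mathcal E(\rho)\qquad\text{for all }\lambda\ge\lambda_\rho .
\end{equation}
Each $\varphi^{(i)}$ is nonincreasing, so $W(\lambda_\rho)\le W(\lambda)+\lambda_\rho r^p$ for $\lambda\le\lambda_\rho$.
Together with \eqref{eq:large}, this gives $\Delta\le\lambda_\rho r^p+\mathcal E(\rho)$.

Now suppose $S\rho>C_0r$.
Using \eqref{eq:sandwich} at $\rho$ and then at $r$, every $\lambda\le\lambda_\rho$ satisfies
\[
W(\lambda)\ge v_0+\frac{S\rho}{8M}>v_0+M(\B+2)r\ge W(\lambda_r).
\]
Hence $v_p$ is the infimum of $W$ over $\lambda\ge\lambda_\rho$, and \eqref{eq:large} gives $\Delta\le\mathcal E(\rho)$.
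\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (a), take $\rho=r$.
Part (b) follows from (a) if $r\ge\kappa\delta$.
Otherwise take $\rho=(\kappa\delta r^{p-2})^{1/(p-1)}\le\kappa\delta$, so that $r^p\rho^{1-p}=r^2/(\kappa\delta)$.
For $p=2$ the sum in \eqref{eq:main} is empty, and for $p\ge4$ we have $\rho\,(\rho/(\kappa\delta))^{p/(p-2)}=r^2/(\kappa\delta)$.
For (c), take $\rho=\min_i\rho_i$; both terms of \eqref{eq:main} vanish.
\end{proof}

\subsection{Supports that are regular everywhere}

A polynomial is \emph{SOS-convex} if its Hessian has the form $L(\xi)L(\xi)^\T$ for a polynomial matrix $L$.
The MFCQ holds at $\zeta\in\Xi$ if no convex combination of the gradients of the active constraints vanishes at $\zeta$.

\begin{proposition}\label{prop:reg}
\begin{enumerate}
\item[(a)] If each $-h_j$ is SOS-convex, then (R1) holds with $\delta=1$ at every point of $\Xi$.
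This includes all polyhedral supports.
\item[(b)] Suppose that case (ii) holds, that $\deg h\le D$, and that the MFCQ holds on $\Xi$.
Then there is $\delta>0$ such that (R1) holds at every point of $\Xi$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), Slater's condition holds, because $\Xi$ has interior points at which no $h_j$ vanishes.
So in both parts the Karush--Kuhn--Tucker theorem applies.
It writes each normal at $\zeta$ as $w=-\sum_j\mu_j\nabla h_j(\zeta)$ with $\mu_j\ge0$ and $\mu_jh_j(\zeta)=0$.
Put $q_j=h_j(\zeta)+\nabla h_j(\zeta)^\T(\xi-\zeta)-h_j$.
Then
\[
-\omega\,w^\T z=\sum_j\mu_jh_j+\sum_j\mu_jq_j .
\]
In (a), each $q_j$ is SOS-convex and vanishes at $\zeta$ together with its gradient.
Such a polynomial is SOS \cite[Lemma 8]{HN}, so $-w^\T z\in\Q[h]_{2k}$.

In (b), $\Xi$ is compact.
Let $m$ be the minimum of $\|\sum_j\mu'_j\nabla h_j(\zeta)\|$ over the compact set of pairs $(\zeta,\mu')$ with $\zeta\in\Xi$, $\mu'$ in the unit simplex, and $\mu_j'h_j(\zeta)=0$ for all $j$.
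The MFCQ gives $m>0$, and therefore $\sum_j\mu_j\le\|w\|/m$.
By Lemma~\ref{lem:dom}, $q_j+C'\Psi\in\Q[h]_{2k}$ for a constant $C'$ independent of $\zeta$.
So (R1) holds with $\delta=\min\{1,m/C'\}$.
\end{proof}

\begin{example}
The regression problem of \cite[Section 5.1]{ZZ} has $\Xi=\R_{\ge0}^{n_0-1}\times\R$ and cost
$|\xi_{n_0}-q_x(\xi_1,\dots,\xi_{n_0-1})|$, where $q_x$ is a quadratic polynomial with coefficient vector $x$ in a box.
Take $p=2$ and $k=1$.
Every point is $1$-regular.
Moving the last coordinate shows that $s_i\ge1/\omega_i$, so $S\ge1$.
By \eqref{eq:exact}, the relaxation is exact for all $r<\kappa/C_0$, for every decision and every data set satisfying Assumption~\ref{as:data}.
This is consistent with the negligible gaps reported there.
\end{example}

\subsection{Sharpness of the estimates}

We first justify the correction in Assumption~\ref{as:one}(ii).

\begin{example}\label{ex:degree}
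Let $h=(1-\xi,1+\xi)$, $F=\xi^4$ and $p=k=2$.
The identity
\[
2(1-\xi^2)=(1+\xi)^2(1-\xi)+(1-\xi)^2(1+\xi)
\]
allows $k_1=1$, so $\deg F=2k-2k_1+p$.
But the sequence $(y_0,\dots,y_4)=(1,0,0,0,t)$ lies in $\Sb[h]_4$ for every $t\ge0$.
Hence $v_{2,2}=+\infty$, while $v_2\le1$.
\end{example}

The next two examples hold for every even $p$, every $k$ with $2k\ge\max\{p,4\}$, and $0<r\le1$.
They share three features.

First, $\Q[h]_{2k}$ is closed because $\Xi$ has nonempty interior \cite[Theorem 2.5.2]{Nie}.
If $q\notin\Q[h]_{2k}$, some functional is nonnegative on this cone and negative on $q$.
Adding a small multiple of a point evaluation and normalizing gives $y\in\Sb[h]_{2k}$ with $\ip qy<0$.

Second, $h$ consists of $1-\|\xi\|^2$ and homogeneous polynomials.
So $|y_\alpha|\le1$ for all $\alpha$ and $\ip{\|\xi\|^p}y\le1$.
Moreover, the dilated sequence $y^t=(t^{|\alpha|}y_\alpha)_\alpha$ is feasible for $0\le t\le1$.

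Third, the cost is $1$-Lipschitz on $\Xi$, so $v_p\le v_0+r$.
Hence $W_k(\lambda)\ge v_p+r$ for $\lambda\ge2r^{1-p}$, and
\begin{equation}\label{eq:lower}
\Delta\ge\min\Big\{r,\ \inf_{0\le\lambda\le2r^{1-p}}\frac1N\sum_i\big(\varphi_k^{(i)}(\lambda)-\varphi^{(i)}(\lambda)\big)\Big\}.
\end{equation}

\begin{example}[An irregular point]\label{ex:cusp}
Let $h=(\xi^3,1-\xi^2)$, so that $\Xi=[0,1]$, and let $F=-\xi$.
If $\xi=\sigma_0+\sigma_1\xi^3+\sigma_2(1-\xi^2)$, then $\sigma_0(0)=\sigma_2(0)=0$, and the right side has zero derivative at $0$.
This is impossible, so there is a feasible $y$ with $\gamma:=-y_1\in(0,1]$.

Put $t=2^{-p-2}\gamma r$.
For a sample in $[0,t]$ and $\lambda\le2r^{1-p}$, the sequence $y^t$ gives
\[
\varphi_k^{(i)}(\lambda)\ge\gamma t-\lambda(2t)^p\ge\gamma t/2,
\]
while $\varphi^{(i)}(\lambda)\le0$.
By \eqref{eq:lower}, $\Delta\ge\frac12\gamma t\,\hat\nu([0,t])$ for every data set.
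So the fraction of samples within distance of order $r$ from an irregular point does enter the gap.

With half of the samples at $0$ and half at $1$, the gap has order $r$, although $S\ge2^{-p-1}$.
For uniform iid samples, $\hat\nu([0,t])\ge t/2$ with probability at least $1-\exp(-Nt/8)$.
The gap is then at least a constant times $r^2$, matching Theorem~\ref{thm:random}.

Now take the flat cost $F=\max\{0,-\xi\}$, for which $v_p=0$, and let $t=r^{p/(p+1)}/2$.
If $t/2\le\hat\nu([0,t])\le2t$, then for all $\lambda\ge0$,
\[
W_k(\lambda)\ge\lambda r^p+\hat\nu([0,t])\big(\gamma t-\lambda(2t)^p\big)\ge\gamma t^2/2 .
\]
So the exponent in the last statement of Theorem~\ref{thm:random} is also sharp.
\end{example}

\begin{example}[A stationary sample]\label{ex:corner}
Let $h=(\xi_1,\xi_2,1-\|\xi\|^2)$ and $F=-\xi_1\xi_2$.
Every point is $1$-regular.
Suppose $\xi_1\xi_2=\sigma_0+\sigma_1\xi_1+\sigma_2\xi_2+\sigma_3(1-\|\xi\|^2)$.
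Comparing constant and linear terms shows that every $\sigma_j$ vanishes at $0$.
The quadratic part of the right side is then positive semidefinite, a contradiction.
So there is a feasible $y$ with $\gamma:=-y_{11}\in(0,1]$.

With a single sample at the origin, $v_p=0$, and $y^r$ gives $\Delta\ge\gamma r^2$.
Thus Corollary~\ref{cor:main}(b) is sharp, and exactness can fail when $S=0$.

Now let $p\ge4$, and place half of the samples at the origin and half at $(\frac12,\frac12)$, so that $S>0$.
Define $t$ by $t^{p-2}=\gamma r^{p-1}/4$.
For $\lambda\le2r^{1-p}$, the samples at the origin have $\varphi^{(i)}(\lambda)=0$ and $\varphi_k^{(i)}(\lambda)\ge\gamma t^2-\lambda t^p\ge\gamma t^2/2$.
By \eqref{eq:lower}, $\Delta\ge\gamma t^2/4$, which has order $r^{2+2/(p-2)}$.
This matches \eqref{eq:main} with $\rho=2C_0r/S$.
In particular, for $p\ge4$ the individual slopes cannot be dropped from the exactness threshold.
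\end{example}

\section{Moment Relaxations for Two-Stage Wasserstein DRO}\label{sec:2}

We now verify (E1) and (E2) under Assumption~\ref{as:two}, which completes the proof of Theorem~\ref{thm:main}.

For $\xi\in\Xi$, the feasible set of \eqref{eq:rec} is a nonempty polytope.
Hence $A$ has rank $n_2$ and an optimal basis exists.
The finitely many closed sets on which a given basis $J$ is optimal cover $X\times\Xi$.
On each of them $F$ equals the polynomial $d+c_J^\T A_J^{-1}\beta$.
In particular, $F$ is continuous.

The additional relaxation order is used to multiply bounds on $u$ by squares.

\begin{lemma}\label{lem:mixed}
Let $q$ be an affine function of $u$ with coefficients bounded by $C$.
There is a constant $\Gamma\ge1$, of the same type as $C$, such that $\Gamma^2-q^2$ and $\Gamma\pm q$ lie in $\Q[g,h]_{2k_0}$.
If $z$ is as in Lemma~\ref{lem:dom} and $\psi\in\R[z]$ has degree at most $e$ and no constant or linear term, then
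\[
\pm q\psi\preceq C|\psi|_1\Psi\qquad\text{and}\qquad q^2\psi\preceq C|\psi|_1\Psi .
\]
\end{lemma}

\begin{proof}
Write $q=q_0+\bar q^\T u$.
The polynomial $2q_0^2+2\|\bar q\|^2\|u\|^2-q^2$ is SOS, so we may take $\Gamma^2=1+2q_0^2+2\|\bar q\|^2R_0$.
Also $2\Gamma(\Gamma\pm q)=(\Gamma\pm q)^2+\Gamma^2-q^2$.

Apply Lemma~\ref{lem:dom} with $m=2\lceil e/2\rceil\le D$ to write $\psi=\sigma_+-\sigma_-$.
Since $m+2k_0\le2k$, the polynomials
\[
\Gamma(\sigma_++\sigma_-)\mp q\psi=(\Gamma\mp q)\sigma_++(\Gamma\pm q)\sigma_-,\qquad
\Gamma^2\sigma_+-q^2\psi=(\Gamma^2-q^2)\sigma_++q^2\sigma_-
\]
lie in $\Q[g,h]_{2k}$.
The claim follows from $\sigma_++\sigma_-\preceq C|\psi|_1\Psi$.
\end{proof}

\begin{proposition}
Under Assumption~\ref{as:two}, with $X$ bounded, estimates (E1) and (E2) hold.
\end{proposition}

\begin{proof}
By \eqref{eq:coef}, there are $Y=C\omega^{\deg\beta}\ge1$ and $E=C\omega^{\deg c}\ge1$ with the following property.
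In the variable $z$, the entries of $\beta$ and of all $A_J^{-1}\beta$ have coefficient norm at most $Y$, and the entries of $c$ have coefficient norm at most $E$.
In both cases of Assumption~\ref{as:two}, $YE\le C\omega^p$ and $|d|_1\le C\omega^p$.

\emph{Proof of (E1).}
Let $J$ be optimal at $a$, and put $\bar\pi=A_J^{-1}\beta(a)\ge0$.
Then
\[
G_x=\big(d+\bar\pi^\T c_J\big)-\bar\pi^\T g_J+(\beta-\beta(a))^\T u .
\]
The first term is a polynomial in $z=(\xi-a)/\omega$ with constant term $F(x,a)$, degree at most $D$, and coefficient norm at most $C\omega^p$.
By Lemma~\ref{lem:dom} and \eqref{eq:jensen}, it contributes at most $F(x,a)+C\omega^p(\theta+\theta^p)$ to $\ip{G_x}y$.
The second term contributes at most $0$.
In the third, the part linear in $z$ is bounded using $|\ip{z_lu_j}y|\le\theta\sqrt{R_0}$, and the rest is bounded by Lemma~\ref{lem:mixed}.
Together these contribute at most $CY(\theta+\theta^p)$.

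\emph{Proof of (E2).}
Let $J$ be the basis in (R2).
Put $\pi=A_J^{-1}\beta$, with entries indexed by $J$, and $\tilde P=d+c_J^\T\pi$.
Fix $\zeta$ as in (E2) and let $z=(\xi-\zeta)/\omega$.
For $j\in J$ write
\[
\pi_j=m_j+\ell_j+\psi_j,\qquad q_j=c_j(\zeta)-A_j^\T u,\qquad\chi_j=c_j-c_j(\zeta).
\]
Here $m_j=\pi_j(\zeta)\ge0$, $\ell_j$ is linear in $z$, $\psi_j$ collects the higher terms, and $A_j$ is the $j$-th column of $A$.
Note that $g_j=q_j+\chi_j$.
Also $q_j=A_j^\T(u^*-u)$ for the feasible point $u^*=A_J^{-\T}c_J(\zeta)$, which has $\|u^*\|^2\le R_0$.
So Lemma~\ref{lem:mixed} applies to $q_j$.

From $\beta^\T u=\sum_j\pi_j(c_j(\zeta)-q_j)$ we obtain
\begin{equation}\label{eq:split}
G_x=\Phi-\sum_{j\in J}\big(m_jg_j+\ell_jq_j+\psi_jq_j\big),\qquad
\Phi=d+\sum_{j\in J}\big(c_j(\zeta)\pi_j+m_j\chi_j\big).
\end{equation}
Since $\tilde P-\Phi=\sum_j(\pi_j-m_j)\chi_j$, the polynomials $\Phi$ and $\tilde P$ have the same value and gradient at $\zeta$.
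Moreover, $\deg\Phi\le D$ and $|\Phi|_1\le C\omega^p$.
Hence $\|\gamma\|\le C\omega^p$, and Lemma~\ref{lem:dom} gives
\[
\Phi\preceq F(x,\zeta)+\gamma^\T z+C\omega^p\Psi .
\]
Lemma~\ref{lem:mixed} gives $-\psi_jq_j\preceq CY\Psi$.
By \eqref{eq:split}, it remains to prove for each $j\in J$ that
\begin{equation}\label{eq:goal}
-\ell_jq_j\preceq m_jg_j+CYE\delta^{-1}\Psi .
\end{equation}
We drop the index $j$ and proceed in three steps.

First, we bound $q^2$ in terms of the slack $g$.
The polynomials $g(\Gamma-q)^2$, $q^2(\Gamma-q)$ and $q^2(\Gamma^2-q^2)$ lie in $\Q[g,h]_{2k}$, because $2k\ge e+2$ and $k\ge k_0+1$.
The first two memberships and $g=q+\chi$ give
\[
\Gamma^2g\succeq(2\Gamma q-q^2)(q+\chi)\succeq\Gamma q^2+(2\Gamma q-q^2)\chi .
\]
Let $\chi'$ be the linear part of $\chi$.
Lemma~\ref{lem:mixed} gives $(2\Gamma q-q^2)(\chi-\chi')\succeq-CE\Psi$.
Completing squares and using the third membership, we get
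\[
2\Gamma q\chi'\succeq-\frac\Gamma4q^2-4\Gamma\chi'^2,\qquad
q^2\chi'\preceq\frac{q^4}{4\Gamma}+\Gamma\chi'^2\preceq\frac\Gamma4q^2+\Gamma\chi'^2 .
\]
Since $\chi'^2\preceq E^2\|z\|^2$ and $E\ge1$, we conclude that
\begin{equation}\label{eq:slack}
q^2\preceq2\Gamma g+CE^2\Psi .
\end{equation}

Second, we bound $\ell$ in terms of $m$, as in Glaeser's inequality \cite{Gl}.
Write $\ell=v^\T z$, so that $\|v\|\le Y$.
By (R2), $\pi\ge0$ for $\|z\|\le\delta/2$, and there $|\psi|\le Y\|z\|^2$.
Evaluating $\pi$ at $z=-\delta v/(2Y)$ gives
\[
0\le m-\frac{\delta}{2Y}\|v\|^2+\frac{\delta^2}{4Y}\|v\|^2\le m-\frac\delta{4Y}\|v\|^2 .
\]
Therefore
\begin{equation}\label{eq:glaeser}
\ell^2\preceq4Ym\,\delta^{-1}\|z\|^2 .
\end{equation}

Third, we combine these bounds.
If $m=0$, then $v=0$ and \eqref{eq:goal} is trivial.
Otherwise put $\varepsilon=m/(2\Gamma E)$.
By \eqref{eq:slack} and \eqref{eq:glaeser},
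\[
-\ell q\preceq\varepsilon q^2+\frac{\ell^2}{4\varepsilon}\preceq\frac mEg+CmE\Psi+\frac{2\Gamma YE}\delta\|z\|^2 .
\]
Since $E\ge1$ and $m\le Y$, this proves \eqref{eq:goal}.
\end{proof}

The argument allows basic variables to vanish identically, so degenerate recourse problems are covered.
The next example shows that the order $k=k_0$ is not enough.

\begin{example}\label{ex:order}
Let $p=2$, $h=1-\xi^2$, $G_x=\xi+(\xi-1)u$ and $g=(u,1-u)$.
Append the constraint $1-u^2\ge0$, so that $k_0=1$, and take one sample at $0$.
Then $F=\xi$ on $\Xi$ and $v_2=r$ for $0<r\le1$.
The sample is $1$-regular and $S=1$.
At order $k=1$, the moment matrix
\[
\begin{bmatrix}1&r/\sqrt2&0\\ r/\sqrt2&r^2&r/\sqrt2\\ 0&r/\sqrt2&1\end{bmatrix},
\]
indexed by $(1,\xi,u)$, is feasible.
It has $\ip{\xi^2}y=r^2$ and $\ip{G_x}y=\sqrt2\,r$, so $\Delta\ge(\sqrt2-1)r$.
At order $k=2$, Corollary~\ref{cor:main}(c) gives $\Delta=0$ for all small $r$.
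\end{example}

\section{Gap Bounds for Random Samples}\label{sec:random}

In this section, constants may depend arbitrarily on the problem, $k$ and $\nu$.
The weights $\omega_i$ are bounded, so Assumption~\ref{as:data} holds.
Put $\varepsilon_N=\log(2N/\eta)/N$.
We use two known facts.
\begin{itemize}
\item Let $Z$ be the real zero set of a nonzero polynomial of degree at most $m$.
The points of a fixed ball within distance $t$ of $Z$ have volume at most $Ct$, where $C$ depends only on $m$, $n_0$ and the radius of the ball \cite{Wo}.
\item For fixed $m$, these neighborhoods form a semialgebraic family, which has finite Vapnik--Chervonenkis dimension \cite{GJ}.
By the relative deviation inequality \cite[Theorem 5.1]{BBL}, with probability at least $1-\eta/2$ every member $O$ of the family satisfies $\hat\nu(O)\le2\nu(O)+C\varepsilon_N$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
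\emph{Step 1: few samples are irregular.}
For $x\in X$, list the polynomials $h_j$.
In the two-stage case, add the entries of $A_J^{-1}\beta(\xi)$ and of $g(\xi,A_J^{-\T}c_J(\xi))$ for all invertible $A_J$.
Discard the zero polynomials, and let $Z_x$ be the zero set of the product of the others.
The degree of this product is bounded independently of $x$.

Put $\delta_i=\min\{1,\operatorname{dist}(\hx,Z_x)/\omega_i\}$.
No listed polynomial changes sign on the open ball of radius $\delta_i\omega_i$ about $\hx$.
So this ball lies in $\Xi$, and a basis optimal at $\hx$ is optimal throughout it.
Thus $\hx$ is $\delta_i$-regular.
By the two facts above, with probability at least $1-\eta/2$,
\[
\frac1N\#\{i:\delta_i\le t\}\le C(t+\varepsilon_N)\qquad\text{for all }x\in X\text{ and }t>0 .
\]
For $p=2$, this bounds the second term of \eqref{eq:main} by $C\rho(\rho+\varepsilon_N)$.
For $p\ge4$ the same bound holds, because
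\[
\frac1N\sum_i\min\Big\{1,\Big(\frac\rho{\kappa\delta_i}\Big)^{\frac p{p-2}}\Big\}
\le\int_0^1C\Big(\frac\rho\kappa\,t^{-\frac{p-2}p}+\varepsilon_N\Big)dt\le C(\rho+\varepsilon_N).
\]
Therefore, for all $x\in X$ and $r,\rho\in(0,1]$,
\begin{equation}\label{eq:rand}
\Delta(x,r)\le2Mr^p\rho^{1-p}\,\mathbf 1\{S\rho\le C_0r\}+C\rho(\rho+\varepsilon_N).
\end{equation}
Taking $\rho=r^{p/(p+1)}$ proves the last statement of the theorem.

\emph{Step 2: the mean-square slope is uniformly positive.}
In both settings, $X\times\Xi$ is covered by finitely many closed sets $U_l$, and on each of them $F$ equals a polynomial $P_l(x,\xi)$.
Fix $x_0\in X$.
The boundary of $\Xi$ is a null set, and so are the zero sets of those differences $P_l(x_0,\cdot)-P_{l'}(x_0,\cdot)$ that are not identically zero.
By nonflatness, there is a point $a_0$ in the support of $\nu$, outside these null sets, with $\nabla_\xi F(x_0,a_0)\ne0$.

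A small neighborhood of $(x_0,a_0)$ meets only those $U_l$ that contain this point.
By the choice of $a_0$, the corresponding polynomials $P_l(x_0,\cdot)$ are identical.
So on a smaller neighborhood, all these $P_l$ have derivative at least some $\gamma>0$ along one unit vector $v$ in the $\xi$-space.
Along a segment, $F(x,\cdot)$ is continuous and piecewise equal to these polynomials.
Hence there are a neighborhood $V$ of $x_0$, an open ball $O$ about $a_0$, and $t_0\in(0,1]$ such that $a+tv\in\Xi$ and
\[
F(x,a+tv)\ge F(x,a)+\gamma t\qquad\text{for }x\in V\cap X,\ a\in O,\ 0\le t\le t_0 .
\]
For these $x$, every sample in $O$ has $s_i\ge\gamma t_0\omega_i^{-p}$.
Also $\nu(O)>0$.

Cover $X$ by finitely many such sets $V$, with corresponding balls $O_1,\dots,O_L$.
By the Chernoff bound, $\hat\nu(O_l)\ge\nu(O_l)/2$ for all $l$, except with probability at most $\sum_l\exp(-N\nu(O_l)/8)$.
This sum is at most $\eta/2$ when $\varepsilon_N\le\varepsilon_0$, for a small constant $\varepsilon_0>0$.
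In that event, $S\ge S_0$ for all $x\in X$, where $S_0>0$ is a constant.

\emph{Step 3: conclusion.}
If $\varepsilon_N\le\varepsilon_0$ and $r\le S_0/(2C_0)$, take $\rho=2C_0r/S_0$ in \eqref{eq:rand}.
The first term vanishes, and the claim follows.
Otherwise $r+\varepsilon_N$ is bounded below by a positive constant, and the claim follows from Corollary~\ref{cor:main}(a).
\end{proof}

\section{Concluding Remarks}

At a fixed order, the relaxation gap has two sources: samples close to an irregular point, and slopes that are too small compared with the radius.
When neither is present, the relaxation is exact.
Examples~\ref{ex:cusp} and~\ref{ex:corner} show that raising the order does not improve the rates in $r$ caused by either source.

Two questions remain open.
Our lower bounds come from the description of the support, so the rate $O(r^2)$ might be improvable for two-stage problems on polyhedral supports, by analyzing the samples near a change of basis.
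It would also be useful to have an analogue of Theorem~\ref{thm:main} for $p=1$, where the maximizers need not stay close to the samples.

\end{document}
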